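# Tight Noise Budgets for Attacking Many Accurate Classifiers on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the game of Perdomo and Singer, an adversary draws bounded noise at random and is scored by the probability of fooling the least affected of $n$ classifiers. We determine how much noise this takes for arbitrary classifiers, including deep networks. We assume that inputs are standard Gaussian, that each of two labels has probability at least $1/3$, and that each classifier has error at most $\eta\le 1/8$. For a success probability $\lambda\le 1-4\eta$, let

$$R=\sqrt{\frac{\lambda\, n\,\eta}{\ln(1/\eta)}}\;\ln\frac{e}{1-\lambda}.$$

We prove that an $\ell_2$ budget of $O(R+\sqrt{\ln(e/\lambda)})$ suffices on 99% of inputs. When $n\ge1/\eta$, we construct ReLU networks that require $\Omega(1+R)$ on a third of all inputs. For every fixed $\lambda$ and sufficiently small $\eta$, we also give a polynomial-time attack that sees only predicted labels and uses the worst-case optimal budget up to a constant factor.

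## 1 Introduction

A learner who holds several classifiers can hope that noise crafted against some of them will miss the others. Perdomo and Singer [1] modeled this as a zero-sum game played at each input. The adversary picks a distribution over bounded noise vectors, and the learner picks the classifier that withstands it best. For linear models, they computed equilibria through best response oracles whose cost is exponential in the number of classifiers. For neural networks, they proposed a heuristic and left it without a guarantee.

Two basic questions remain. How much more noise does it take to attack $n$ models than one? And can an attack with that much noise be found efficiently when the models are not linear?

We answer both in the Gaussian data model of Fawzi, Fawzi and Fawzi [2]. There, a single accurate classifier can be fooled with noise of constant norm, although inputs have norm about $\sqrt d$. The same is true of any mixture of accurate classifiers that is fixed in advance. The game of [1] behaves differently. For a fixed success probability, its worst-case budget stays constant until $n$ reaches about $\ln(1/\eta)/\eta$, and then grows like $\sqrt n$.

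**Contributions.** Under the assumptions in the abstract, we prove the following.

- Any set of $n$ classifiers can be attacked with value $\lambda$ and budget $O(R+\sqrt{\ln(e/(\lambda\delta))})$, on all but a $\delta$ fraction of inputs (Section 3).
- For $15\eta\le1-\lambda\le1/2$, there is a polynomial-time attack that uses only label queries. For fixed $\lambda$ and $\delta$, its budget is $O(1+\sqrt{n\eta/\ln(1/\eta)})$. It calls no best response oracle (Section 4).
- For $n\ge1/\eta$, some sets of ReLU networks force a budget of $\Omega(1+R)$, even at inputs that all of them classify correctly (Section 5).

Our bounds do not depend on the dimension or the architectures. They are optimal in the worst case over sets of classifiers, and a particular set may be easier to attack. As in [1, 2], an attack succeeds when a prediction differs from the label of the clean input. We do not require the perturbed input to keep that true label.

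**Related Work.** Attacking a set of classifiers at a worst-case input is NP-hard [3, 4]. Dbouk and Shanbhag [5] and Gnecco Heredia et al. [4] give efficient attacks on a fixed mixture, with guarantees for binary linear models. These guarantees say that some classifier, or some maximal subset, is fooled. They do not bound the max-min value.

Concentration of measure shows that a single classifier is vulnerable [2, 6]. The closest result to ours is Theorem 3 of [2], which fools two accurate classifiers with one perturbation. Its natural extension targets the region where all classifiers are fooled, and that region can be empty once $n\ge1/\eta$. Etesami et al. [7] made concentration algorithmic, and Beigi et al. [8] obtained the dimension-free Gaussian $\ell_2$ version. Their algorithms reach one set, in time polynomial in the inverse of its measure. The cells in which $n$ classifiers give prescribed answers can have exponentially small measure, so we need a different method.

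We borrow several ideas. Transport arguments for concentration are due to Marton [9] and Talagrand [10]. Following a set through its Gaussian martingale is central to the work of Eldan [11]. Treating a direction specially once its constraint becomes tight is the idea behind the walk of Lovett and Meka [12].

## 2 Attacking Every Classifier is Harder than Attacking the Average

Let $\gamma=N(0,I_d)$. All sets and functions are Borel measurable, and $\|\cdot\|$ is the Euclidean norm. The true label is a function $y:\mathbf R^d\to\{\pm1\}$, and each of its values has probability at least $1/3$. Classifiers $c_1,\dots,c_n:\mathbf R^d\to\{\pm1\}$ are *$\eta$-accurate* if $\gamma(c_i\ne y)\le\eta$ for every $i$. The value of the game at $x$ with budget $\varepsilon$ is

$$V_\varepsilon(x)=\sup_{\mathbf q}\ \min_{i\in[n]}\ \Pr_{v\sim\mathbf q}\big[c_i(x+v)\ne y(x)\big],$$

where $\mathbf q$ ranges over distributions on $\{\|v\|\le\varepsilon\}$. We write $L=\ln(1/\eta)$, define $R$ as in the abstract, and use $C,c$ for positive universal constants.

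**More classes and other distributions.** If there are many classes and none has probability above $2/3$, they can be merged into two groups of probability at least $1/3$ each. Fooling a merged classifier fools the original one. If the data are the image of $z\sim\gamma$ under a $\Lambda$-Lipschitz generator, our upper bounds apply to the classifiers composed with the generator, with budgets multiplied by $\Lambda$. The efficient attack then needs access to the grouping, the generator and $z$.

**Gaussian tools.** Let $U_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}\,G)$ with $G\sim\gamma$. This operator multiplies the degree-$j$ Hermite part of $f$ by $\rho^j$. We use three standard facts.

- **(F1)** [10] If $\mu=N(z,sI)$ and $\mu(A)>0$, then $\mu$ and $\mu(\cdot\mid A)$ have a coupling with mean squared distance at most $2s\ln(1/\mu(A))$. Optimal couplings can be chosen measurably in the parameters [13, Corollary 5.22].
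- **(F2)** [9, 10] $\operatorname{dist}(A,B)\le\sqrt{2\ln(1/\gamma(A))}+\sqrt{2\ln(1/\gamma(B))}$.
- **(F3)** [14] $\|U_\rho f\|_{L^r(\gamma)}\le\|f\|_{L^p(\gamma)}$ whenever $1\le p\le r$ and $\rho^2(r-1)\le p-1$.

For $0<\theta\le1$, taking $r=1+\theta$ and $p=1+\theta\rho^2$ in (F3) gives

$$\mathbb E\,(U_\rho 1_A)^{1+\theta}\le\gamma(A)^{(1+\theta)/(1+\theta\rho^2)}\le\gamma(A)^{1+\theta(1-\rho^2)/2}.\tag{1}$$

**Fixed mixtures are cheap to attack.** Fix a label $y_0$ and a distribution $\mathbf p$ over the classifiers. By Markov's inequality, the points at which the classifiers predicting $y_0$ have weight at most $6\eta$ form a set of measure at least $1/3-1/6$. By (F2), most inputs lie within constant distance of this set. The difficulty of the game therefore comes from the minimum over $i$, which lets the learner adapt to $x$.

## 3 Designing Attacks that Imitate Random Noise

Random noise spreads its effect over all classifiers, but its norm grows with $d$. We reproduce this effect with a much shorter vector.

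A *move* is a Markov kernel $Q$ that takes $X\sim\gamma$ to $X'\sim\gamma$. We write $Qf(x)=\mathbb E[f(X')\mid X=x]$ and call $|Q|=(\mathbb E\|X'-X\|^2)^{1/2}$ the size of the move. The product $Q_1Q_0$ moves a point first by $Q_1$ and then by $Q_0$. By Minkowski's inequality, $|Q_1Q_0|\le|Q_1|+|Q_0|$.

**Hashing the classifiers.** We think of $A_i$ as the set on which classifier $i$ resists the attack. Resampling the whole vector of indicators $1_{A_i}$ by (F1) would take a move of size $O(\sqrt{n\eta L})$. For fixed $\lambda$, this exceeds $R$ by a factor of order $L$. We save that factor by imitating only weak noise, and only on a random hash of the sets.

**Lemma 1.** *Let $\sum_i\gamma(A_i)\le\kappa$ with $\kappa>0$, and let $s\in(0,1]$ and $b\in(0,1/4]$. There are a move $Q$ and a function $\psi\ge0$ with $\mathbb E\psi\le b$ such that*

1. *$Q1_{A_i}\le U_{1-s}1_{A_i}+\psi$ almost everywhere, for every $i$;*
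2. *$|Q|^2\le2s(\kappa+b)\ln(e/b)$.*

*Proof.* Let $m=\lceil\kappa/b\rceil$, and let $h:[n]\to[m]$ be a uniformly random function. Put $D_u=\bigcup_{i:h(i)=u}A_i$, and call $\pi_h(w)=(1_{D_u}(w))_{u\in[m]}$ the pattern of $w$. With $Z,G,G'\sim\gamma$ independent of each other and of $h$, set

$$X=\sqrt{1-s}\,Z+\sqrt s\,G,\qquad W=\sqrt{1-s}\,Z+\sqrt s\,G',\qquad \Pi=\pi_h(W).$$

Given $(h,Z,\Pi)$, the law of $X$ is $\mu_Z=N(\sqrt{1-s}\,Z,sI)$. Couple $X$ by (F1) with a point $X'$ whose law is $\mu_Z$ conditioned on having pattern $\Pi$. Then $(h,Z,X')$ has the same law as $(h,Z,W)$, so $X'\sim\gamma$. Also $\pi_h(X')=\pi_h(W)$ almost surely. Let $Q$ be the conditional law of $X'$ given $X$.

By (F1), $|Q|^2$ is at most $2s$ times the Shannon entropy of $\Pi$ given $(h,Z)$. For each $h$, the pattern consists of $m$ bits whose means average at most $\kappa/m\le b$. By subadditivity and concavity, its entropy is at most $mb\ln(e/b)\le(\kappa+b)\ln(e/b)$. This proves part 2.

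If $X'\in A_i$, then $W\in D_{h(i)}$. So either $W\in A_i$, or $W\in A_j$ for some $j\ne i$ with $h(j)=h(i)$. The pair $(X,W)$ has correlation $1-s$ and is independent of $h$. Part 1 follows with $\psi=\frac1m\sum_jU_{1-s}1_{A_j}$, whose mean is at most $b$. ∎

**Escaping from deep points.** Weak noise does not help at points deep inside $A_i$. By (1), those points form a much smaller set. We can afford to escape it first using stronger noise, and then repeat the argument.

**Lemma 2.** *Let $\gamma(A_i)\le\eta\le1/8$ for all $i\in[n]$, and let $b\in(0,1/4]$. There are a move $Q$ and a function $\psi\ge0$ with $\mathbb E\psi\le2b$ such that $Q1_{A_i}\le\eta+2b+\psi$ almost everywhere for every $i$, and*

$$|Q|\le C\Big(1+\sqrt{n\eta/L}\,\ln(e/b)\Big).$$

Conditioning this move on reaching the opposite class within the budget gives our first main result. Both proofs are in Appendix A.

**Theorem 1.** *Let $\eta\le1/8$, $0<\lambda\le1-4\eta$ and $\delta\in(0,1)$. For any $n$ classifiers that are $\eta$-accurate, $V_\varepsilon(x)\ge\lambda$ holds outside a set of measure $\delta$, where*

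$$\varepsilon=C\Big(R+\sqrt{\ln\tfrac{e}{\lambda\delta}}\Big).$$

## 4 Computing Attacks Efficiently

Lemma 1 conditions on patterns of exponentially small probability, so it does not give an efficient algorithm. We now construct a different move.

**Resampling along gradients.** Write $x$ as the endpoint of a Gaussian random walk, and rebuild the walk one step at a time. The conditional probability of ending in $A_i$ is a martingale. To first order, each step affects it through a single direction, the gradient of the smoothed indicator of $A_i$. If we replace that component of the step with fresh randomness, the martingale no longer responds to $x$.

We can do this for all sets at once by resampling the span of their gradients. Conflicting gradients cause no difficulty, because we never try to push along them. To save budget, a set becomes *active* only when its martingale reaches a threshold $b$. By (1), this happens rarely and late.

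---

**Algorithm 1: Resampling along Gradients**

**Input:** point $x$, membership oracles for $A_0,\dots,A_n$, threshold $b$, integers $J,T,N$.

1. Draw $g_1,\dots,g_T$ as independent standard Gaussians conditioned on $\sum_tg_t=\sqrt T\,x$. Set $X_0=0$ and $S_0=\{0\}$.
2. For $t=1,\dots,T$:
   - If $t\le T-J$, let $F_{i,t}(g)=1_{A_i}\big(X_{t-1}+\sqrt{(T-t+1)/T}\,g\big)$. From $N$ fresh samples $G\sim\gamma$, compute the empirical means $\hat\mu_{i,t}$ of $F_{i,t}(G)$ and $\hat\beta_{i,t}$ of $F_{i,t}(G)\,G$. Set $S_t=S_{t-1}\cup\{i:\hat\mu_{i,t}\ge b\}$. Let $P_t$ be the orthogonal projection onto the span of $\{\hat\beta_{i,t}:i\in S_t\}$.
   - If $t>T-J$, let $P_t=I$.
   - Draw a fresh $\tilde g_t\sim\gamma$. Set $g'_t=(I-P_t)g_t+P_t\tilde g_t$ and $X_t=X_{t-1}+g'_t/\sqrt T$.

**Return:** $X'=X_T$.

---

For step 1, draw independent Gaussians, subtract their average, and add $x/\sqrt T$ to each. Running times count arithmetic operations, Gaussian samples and oracle calls.

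**Lemma 3.** *Let $A_0$ be arbitrary, let $\gamma(A_i)\le\eta'<1$ for $i\in[n]$, and let $b,\zeta\in(0,1)$. For suitable $J,T,N$ polynomial in $n,d,1/b,1/\zeta$, Algorithm 1 defines a move $Q$ such that*

1. *$|Q|^2\le5+8e\,\dfrac{n\eta'\ln(2e/b)}{b\ln(1/\eta')}$;*
2. *$\mathbb E\,|Q1_{A_0}-\gamma(A_0)|\le\zeta$;*
3. *$\mathbb E\,(Q1_{A_i}-\eta'-b)_+\le\zeta$ for every $i\in[n]$.*

The attack takes $A_0$ to be the region where the majority vote is fooled. It reruns Algorithm 1 until the output lands in that region within the budget.

**Theorem 2.** *Let $a=1-\lambda$ satisfy $15\eta\le a\le1/2$, and let $\delta\in(0,1)$. There is a randomized algorithm that receives $x$, $y(x)$, the parameters $\eta,\lambda,\delta$, and label queries to $n$ classifiers that are $\eta$-accurate. It runs in time $\mathrm{poly}(n,d,1/a,1/\delta)$ and always outputs a vector $v$ with*

$$\|v\|^2\le\frac C\delta\Big(1+\frac{n\eta}{L}\cdot\frac{\ln(e/a)}{a}\Big).$$

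*For every $x$ outside a set of measure $\delta$, it satisfies $\Pr[c_i(x+v)\ne y(x)]\ge\lambda$ for every $i\in[n]$.*

The proofs are in Appendix B. For fixed $\lambda$ and $\delta$, this budget has the same order as that of Theorem 1. As $\lambda\to1$, its main term is larger by a factor of order $(a\ln(e/a))^{-1/2}$, and its dependence on $\delta$ is also worse. We do not know whether a polynomial-time attack can avoid the loss in $a$.

## 5 A Set of Neural Networks that is Hard to Attack

We now show that the dependence of $R$ on $n$, $\eta$ and $\lambda$ is necessary. Let $k=\lceil1/(2\eta)\rceil$ and $K=\lfloor n/k\rfloor$. The input has one coordinate $x_0$ and $K$ groups of $k$ coordinates $x_{u,1},\dots,x_{u,k}$. The label is $+1$ exactly when $x_0\ge0$. Define

$$c_{u,i}(x)=+1\iff\max\Big\{x_0,\ x_{u,i}-\max_{j\ne i}x_{u,j}\Big\}\ge0.\tag{2}$$

The other $n-Kk$ classifiers equal $y$. Each classifier is the sign of a ReLU network and has error at most $1/(2k)\le\eta$.

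Making $x_0$ negative fools all but one classifier in each group, at constant cost. But the survivor of a group is determined by its largest coordinate, which the learner can read from $x$. To be unpredictable, the adversary has to reorder many groups.

**Theorem 3.** *Let $\eta\le1/8$, $n\ge1/\eta$ and $0<\lambda\le1-4\eta$. For the classifiers above, there is a set of inputs of measure at least $1/3$ on which every classifier is correct and $V_\varepsilon(x)<\lambda$ for all $\varepsilon<c(1+R)$.*

The proof is in Appendix C. At every point, some member of each group predicts $+1$. Hence $V_\varepsilon(x)\le1-1/k\le1-\eta$ for every budget when $y(x)=+1$. So the restriction $\lambda\le1-4\eta$ in Theorem 1 is necessary up to the constant.

**Corollary 1.** *Fix $\lambda\in(0,1)$ and $\delta\in(0,1/3)$, and let $\eta\le\min\{1/30,(1-\lambda)/15\}$. Consider the least budget that guarantees value $\lambda$ outside a set of measure $\delta$, for every $\eta$-accurate set of $n$ classifiers in every dimension. This budget is*

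$$\Theta\Big(1+\sqrt{n\eta/\ln(1/\eta)}\Big),$$

*with constants depending only on $\lambda$ and $\delta$. A polynomial-time label-only attack achieves this order.*

*Proof.* For the upper bound, apply Theorem 2 with value $\max\{\lambda,1/2\}$. For $n\ge1/\eta$, the lower bound is Theorem 3. For $n<1/\eta$, the claimed lower bound is a constant, and it follows by taking every classifier equal to $y=\operatorname{sign}(x_0)$. ∎

# Supplementary Material

**Guide to the Appendix**

- Appendix A proves Lemma 2 and Theorem 1.
- Appendix B analyzes Algorithm 1 and proves Lemma 3 and Theorem 2.
- Appendix C proves Theorem 3.

## A Proofs of the Upper Bound

### A.1 Proof of Lemma 2

For $j\ge0$, let

$$b_j=b\,2^{-j},\qquad s_j=\min\{1,\ 4\ln(2/b_j)/L\},$$

and let $\ell$ be the first index with $s_\ell=1$. Define $A_i^0=A_i$ and, for $j<\ell$,

$$A_i^{j+1}=\{x:U_{1-s_j}1_{A_i^j}(x)>b_j\}.$$

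We claim that $\gamma(A_i^j)\le\eta4^{-j}$ for all $j\le\ell$. For $j<\ell$ we have $\eta^{s_j/2}=b_j^2/4$. Apply (1) with $\theta=1$ and $\rho=1-s_j$, noting that $1-\rho^2\ge s_j$. Markov's inequality and induction give

$$\gamma(A_i^{j+1})\le b_j^{-2}\,\gamma(A_i^j)^{1+s_j/2}\le b_j^{-2}\,\eta^{s_j/2}\,\gamma(A_i^j)=\gamma(A_i^j)/4.$$

Let $Q_j$ and $\psi_j$ be given by Lemma 1 for the sets $A_i^j$, with parameters $\kappa_j=n\eta4^{-j}$, $s_j$ and $b_j$. Almost everywhere,

$$Q_j1_{A_i^j}\le1_{A_i^{j+1}}+b_j+\psi_j\quad(j<\ell),\qquad Q_\ell1_{A_i^\ell}\le\eta+\psi_\ell.$$

The second inequality holds because $U_01_A=\gamma(A)$.

Set $Q=Q_\ell\cdots Q_0$. Moves preserve order, constants, null sets and means. Chaining the inequalities therefore gives $Q1_{A_i}\le\eta+2b+\psi$, where

$$\psi=\sum_{j\le\ell}Q_\ell\cdots Q_{j+1}\psi_j,\qquad\mathbb E\psi\le\sum_jb_j\le2b.$$

Finally, $s_j\le4\ln(e/b_j)/L$, so

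$$|Q|\le\sum_{j\le\ell}|Q_j|\le\sqrt{\frac8L}\sum_{j\ge0}\Big(\ln\frac eb+j\Big)\Big(\sqrt{n\eta}\,2^{-j}+\sqrt b\,2^{-j/2}\Big)\le\frac{C\ln(e/b)}{\sqrt L}\big(\sqrt{n\eta}+\sqrt b\big).$$

Since $L>1$ and $\sqrt b\,\ln(e/b)$ is bounded, the lemma follows. ∎

### A.2 Proof of Theorem 1

**The case $\lambda\ge1/2$.** Let $a=1-\lambda\ge4\eta$ and $b=a/6000$. Fix a label $y_0$, and put

$$H=\{y=-y_0\},\qquad A_i=H\cap\{c_i=y_0\}.$$

Then $\gamma(H)\ge1/3$ and $\gamma(A_i)\le\eta$. Take $Q$ and $\psi$ from Lemma 2, and let $\Gamma=C(1+R)$ be an upper bound on $|Q|$.

Call $x$ *good* if the inequalities for $Q1_{A_i}$ in Lemma 2 hold at $x$ and

$$Q1_H(x)\ge0.3,\qquad\psi(x)\le200b,\qquad\mathbb E\big[\|X'-x\|^2\mid X=x\big]\le100\Gamma^2.$$

The function $Q1_H$ lies in $[0,1]$ and has mean at least $1/3$. So the first condition holds with probability at least $1/21$. Each of the other two fails with probability at most $1/100$. The good set thus has measure at least $1/50$.

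At a good point $x$, the event $\{X'\in H,\ \|X'-x\|\le100\Gamma\}$ has probability at least $0.3-0.01$. Conditioned on this event, $c_i(X')=y_0$ holds exactly when $X'\in A_i$. The conditional probability of that is at most

$$\frac{\eta+202b}{0.29}\le\frac{(1/4+202/6000)\,a}{0.29}<a.$$

By (F2), every point outside a set of measure $\delta/2$ is within distance $1+\sqrt{2\ln50}+\sqrt{2\ln(2/\delta)}$ of a good point. The adversary moves to that point and then plays the conditioned move. A union bound over the two values of $y_0$ finishes this case.

**The case $\lambda<1/2$.** Let $m=\lfloor1/(2\lambda)\rfloor\ge1/(4\lambda)$. Split the classifiers into $m$ blocks, each of size at most $4\lambda n+1$. Apply the first case to every block, with value $1/2\le1-4\eta$ and failure probability $\delta/m$. Outside a set of measure $\delta$, all blocks have attacks with budget

$$C\Big(\sqrt{(4\lambda n+1)\eta/L}+\sqrt{\ln(em/\delta)}\Big)=O\Big(R+\sqrt{\ln\tfrac e{\lambda\delta}}\Big).$$

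Attacking a uniformly random block fools each classifier with probability at least $1/(2m)\ge\lambda$. ∎

## B Analysis of the Efficient Attack

### B.1 Proof of Lemma 3

Choose

$$J=\lceil(6/\zeta)^4\rceil,\qquad T=2dJ,\qquad N=\lceil100\,Tdn/(b\zeta)^2\rceil.$$

When the input $X$ has law $\gamma$, the vectors $g_1,\dots,g_T$ are independent standard Gaussians and $X=\sum_tg_t/\sqrt T$.

Let $\mathcal G_t$ be generated by $g_r,\tilde g_r$ for $r<t$ and by all estimation samples up to and including step $t$. Then $P_t$ is $\mathcal G_t$-measurable, while $g_t$ and $\tilde g_t$ are independent of $\mathcal G_t$. Hence $g'_t$ is a standard Gaussian independent of $\mathcal G_t$. It follows that $(X_t)$ is a Gaussian random walk and $X'\sim\gamma$.

For each $i$, define the martingale

$$M_i(t)=\mathbb E_G\,1_{A_i}\big(X_t+\sqrt{1-t/T}\,G\big).$$

It starts at $\gamma(A_i)$ and ends at $1_{A_i}(X')$. The estimates $\hat\mu_{i,t}$ and $\hat\beta_{i,t}$ are unbiased for $M_i(t-1)$ and $\beta_{i,t}=\mathbb E_G[F_{i,t}(G)G]$. Their mean squared errors are at most $1/(4N)$ and $d/N$.

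**The size of the move.** The terms of $X'-X=\sum_tP_t(\tilde g_t-g_t)/\sqrt T$ are martingale differences. Therefore

$$|Q|^2=\frac2T\sum_t\mathbb E\operatorname{rank}P_t\le3+\frac2T\sum_{t\le T-J}\ \sum_{i\in[n]}\Pr[i\in S_t].\tag{3}$$

Here the index $0$ contributes at most $2$, and the last $J$ steps contribute $2Jd/T=1$.

If $i\in S_t$, then either $\max_{r<t}M_i(r)\ge b/2$, or some estimate $\hat\mu_{i,r}$ is wrong by at least $b/2$. By Chebyshev's inequality, the second event has probability at most $T/(Nb^2)\le1/n$. It contributes at most $2$ to (3).

For the first event, let $\theta=1/\ln(2e/b)$, so that $(2/b)^\theta\le e$. The variable $M_i(t-1)$ has the law of $U_\rho1_{A_i}(G)$ with $\rho^2=(t-1)/T$. Doob's maximal inequality and (1) give

$$\Pr\Big[\max_{r<t}M_i(r)\ge\frac b2\Big]\le\Big(\frac2b\Big)^{1+\theta}\mathbb E\,M_i(t-1)^{1+\theta}\le\frac{2e\eta'}b\,(\eta')^{\theta(T-t+1)/(2T)}.$$

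Comparing the sum with an integral,

$$\frac1T\sum_{t\le T}(\eta')^{\theta(T-t+1)/(2T)}\le\frac{2}{\theta\ln(1/\eta')}.$$

Substituting into (3) proves part 1.

**Active sets do not respond to the input.** Fix $i$. Let $D_t=M_i(t)-M_i(t-1)$, and let $I_t$ indicate that $i\in S_t$ or $t>T-J$. Then $I_t$ is $\mathcal G_t$-measurable and nondecreasing in $t$. Define

$$e_t=\mathbb E[D_t\mid\mathcal G_t,g_t],$$

which averages $D_t$ over $\tilde g_t$ alone. For $t>T-J$ we have $g'_t=\tilde g_t$, so $e_t=0$.

For $t\le T-J$, put $\rho_t=(T-t+1)^{-1/2}$. Then $M_i(t)=U_{\rho_t}F_{i,t}(g'_t)$. The Hermite expansion of $F_{i,t}$, which takes values in $[0,1]$, gives

$$D_t=\rho_t\langle\beta_{i,t},g'_t\rangle+r_t,\qquad\mathbb E[r_t^2\mid\mathcal G_t]\le\rho_t^4.$$

Averaging over $\tilde g_t$,

$$e_t=\rho_t\langle(I-P_t)\beta_{i,t},g_t\rangle+\mathbb E[r_t\mid\mathcal G_t,g_t].$$

When $i\in S_t$, we have $(I-P_t)\hat\beta_{i,t}=0$, and so $\|(I-P_t)\beta_{i,t}\|\le\|\beta_{i,t}-\hat\beta_{i,t}\|$. Thus $\mathbb E[I_te_t^2]\le2d/N+2\rho_t^4$.

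The variables $I_te_t$ are martingale differences, and $\sum_{t\le T-J}\rho_t^4\le1/J$. Hence

$$\mathbb E\Big(\sum_tI_te_t\Big)^2\le\frac{2Td}N+\frac2J\le\Big(\frac\zeta4\Big)^2.$$

The vector $\tilde g_t$ is independent of $\mathcal G_t$ and $g_1,\dots,g_T$ jointly, and $X$ is a function of $g_1,\dots,g_T$. Therefore $\mathbb E[I_tD_t\mid X]=\mathbb E[I_te_t\mid X]$. We conclude that

$$\mathbb E\,\Big|\,\mathbb E\Big[\sum_tI_tD_t\ \Big|\ X\Big]\Big|\le\frac\zeta4.\tag{4}$$

For $i=0$, every $I_t$ equals $1$ and $\sum_tD_t=1_{A_0}(X')-\gamma(A_0)$. This proves part 2.

**Sets are activated in time.** Let $i\in[n]$, and let $\tau\le T-J+1$ be the first step with $I_\tau=1$. Then

$$1_{A_i}(X')=M_i(\tau-1)+\sum_tI_tD_t.\tag{5}$$

If $\tau=1$, then $M_i(\tau-1)\le\eta'$. Otherwise $i\notin S_{\tau-1}$, so $\hat\mu_{i,\tau-1}<b$. In both cases,

$$M_i(\tau-1)\le\eta'+b+\max_{t\le T-J}|\hat\mu_{i,t}-M_i(t-1)|+\max_{t\le T-J}|D_t|.\tag{6}$$

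The first maximum has mean at most $\sqrt{T/N}\le\zeta/10$.

For the second, let $f=F_{i,t}-\mathbb E_GF_{i,t}$, so that $D_t=U_{\rho_t}f(g'_t)$. Since $\rho_t\le1/\sqrt3$ and $f$ has mean zero, (F3) gives

$$\|U_{\rho_t}f\|_{L^4}\le\|U_{\sqrt3\rho_t}f\|_{L^2}\le\sqrt3\,\rho_t.$$

So $\mathbb E\max_{t\le T-J}D_t^4\le9/J$, and the second maximum has mean at most $(9/J)^{1/4}\le\zeta/3$.

Now condition (5) on $X$, and apply (4) and (6). This gives

$$\mathbb E(Q1_{A_i}-\eta'-b)_+\le\zeta/10+\zeta/3+\zeta/4\le\zeta,$$

which is part 3. ∎

### B.2 Proof of Theorem 2

The hypotheses imply $\eta\le1/30$. Fix a label $y_0$. Let $A_0$ be the set where at least half of the classifiers predict $-y_0$, and let $A_i=A_0\cap\{c_i=y_0\}$. Membership in all these sets is decided by $n$ label queries.

Let $B$ be the set where at least half of the classifiers are wrong. By Markov's inequality, $\gamma(B)\le2\eta$. We have $\{y=-y_0\}\setminus B\subseteq A_0$ and $A_i\subseteq\{c_i\ne y\}\cup B$. Hence

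$$\gamma(A_0)\ge\tfrac13-2\eta\ge\tfrac4{15},\qquad\gamma(A_i)\le3\eta.$$

Apply Lemma 3 with $\eta'=3\eta$, $b=a/80$ and $\zeta=\delta b/(1000n)$. Let $\Gamma^2$ be the bound in its first part, and set $\varepsilon^2=480\,\Gamma^2/\delta$. Since $\ln(1/\eta')\ge L/2$, this $\varepsilon$ has the order stated in the theorem.

By Markov's inequality, outside a set of measure $\delta/4+120\zeta+n\zeta/b\le\delta/2$, the following all hold:

$$\mathbb E\big[\|X'-x\|^2\mid X=x\big]\le\frac{4\Gamma^2}\delta,\qquad Q1_{A_0}(x)\ge\frac4{15}-\frac1{120},\qquad\max_{i\in[n]}Q1_{A_i}(x)\le3\eta+2b.$$

The attack sets $y_0=y(x)$ and runs Algorithm 1 independently up to $\lceil4\ln(10/a)\rceil$ times. It accepts the first output with $X'\in A_0$ and $\|X'-x\|\le\varepsilon$, and returns $v=X'-x$. If no run is accepted, it returns $0$.

At a point satisfying the three conditions, a run exceeds the budget with probability at most $1/120$. Each run is therefore accepted with probability at least $4/15-2/120=1/4$, and all runs fail with probability at most $a/10$. An accepted output has $c_i(X')=y_0$ with probability at most

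$$4(3\eta+2b)\le\tfrac{12}{15}a+\tfrac8{80}a=\tfrac9{10}a.$$

So every classifier is fooled with probability at least $1-a$. A union bound over the two values of $y_0$ completes the proof. ∎

## C Proof of the Lower Bound

### C.1 Gaps between Gaussian order statistics

**Lemma 4.** *Let $k\ge4$ and $1\le m<k$. Let $Z_{(1)}\ge\dots\ge Z_{(k)}$ be independent standard Gaussians sorted in decreasing order. With probability at least $0.9$,*

$$Z_{(1)}-Z_{(m+1)}\ge\frac{\ln(m+1)}{240\sqrt{\ln k}}.$$

*Proof.* Let $\phi(z)=-\ln\Pr[N(0,1)>z]$. This increasing function maps a standard Gaussian to a standard exponential. By Rényi's representation [15], the gap $W=\phi(Z_{(1)})-\phi(Z_{(m+1)})$ has the law of $\sum_{j\le m}E_j/j$, where the $E_j$ are independent standard exponentials.

Put $\sigma=\sum_{j\le m}1/j\ge\ln(m+1)$. Then $W/\sigma$ is distributed as a convex combination of the $E_j$. By convexity, $\mathbb E e^{-60W/\sigma}\le1/61$. Therefore $\Pr[W\le\sigma/60]\le e/61<0.05$.

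The derivative $\phi'$ is the Gaussian hazard rate. It is increasing and satisfies $\phi'(z)\le1+z$ for $z\ge0$. Except with probability $k\cdot k^{-9/2}<0.01$, we have $Z_{(1)}\le3\sqrt{\ln k}$. In that case $W\le4\sqrt{\ln k}\,(Z_{(1)}-Z_{(m+1)})$. Combining the two bounds proves the lemma. ∎

### C.2 Proof of Theorem 3

The hypotheses give $4\le k\le1/\eta$ and $K\ge n/(2k)\ge n\eta/2$. Let $a=1-\lambda$ and

$$m=\max\{1,\lfloor1/(2a)\rfloor\}.$$

Since $a\ge4\eta$, we have $m<k$. Since $m+1\ge\max\{2,1/(2a)\}$, we have $\ln(e/a)\le4\ln(m+1)$. Define

$$\Delta=\frac{\ln(m+1)}{240\sqrt{\ln k}}\ge\frac{\ln(e/a)}{960\sqrt L}.$$

Call a group *wide* if its largest coordinate exceeds its $(m+1)$-st largest by at least $\Delta$. By Lemma 4 and Markov's inequality, at least half of the groups are wide with probability at least $0.8$. Independently, $x_0\ge1/10$ with probability more than $0.45$. Both events hold on a set of measure more than $1/3$.

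Fix $x$ in this set. Then $y(x)=+1$, and every classifier is correct at $x$. If $\varepsilon<1/10$, no classifier can be fooled. It remains to treat $\varepsilon<R/3840$, since these two cases together cover $\varepsilon<(1+R)/8000$.

Let $K'\ge n\eta/4$ be the number of wide groups. The learner plays uniformly over the $mK'$ classifiers $c_{u,i}$ for which group $u$ is wide and $x_{u,i}$ is among its $m$ largest coordinates.

Consider any $v$ with $\|v\|\le\varepsilon$. Say that a wide group is *overturned* if none of its $m$ chosen coordinates is a maximum of that group at $x+v$. In an overturned group, some unchosen coordinate has overtaken the original largest one. Two coordinates of $v$ in that group then differ by at least $\Delta$, so the group contributes at least $\Delta^2/2$ to $\|v\|^2$.

Because $\varepsilon<R/3840\le\Delta\sqrt{\lambda n\eta}/4$, the number $f$ of overturned groups satisfies

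$$f\le\frac{2\varepsilon^2}{\Delta^2}<\frac{\lambda n\eta}8\le\frac{\lambda K'}2.$$

By (2), each wide group that is not overturned has a chosen classifier that still predicts $+1$. The learner's loss is therefore at most

$$1-\frac{K'-f}{mK'}.$$

If $\lambda<1/2$, then $m=1$ and the loss is at most $f/K'<\lambda$. If $\lambda\ge1/2$, then $f<K'/2$ and $2m\le1/a$, so the loss is less than $1-1/(2m)\le\lambda$.

The loss takes finitely many values, so its maximum over $\|v\|\le\varepsilon$ is below $\lambda$. For any distribution $\mathbf q$, the minimum over classifiers is at most the average under the learner's strategy. Hence $V_\varepsilon(x)<\lambda$. ∎
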